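# Minimal Mean Square Error of Joint Independent Subspace Analysis with Many Datasets and Rotation-Invariant Gaussian Sources

Claude

*Autonomous unpublished manuscript*

*Abstract*—The classical error analysis of joint independent subspace analysis (JISA) and independent vector analysis fixes the number $K$ of datasets while the number $T$ of samples grows. This paper lets $K$ grow too. We consider noiseless invertible mixtures of fixed size. The sources are Gaussian, and their covariance matrices have uniformly random eigenvectors and any non-constant limiting spectrum bounded away from zero and infinity. For this model we find the exact asymptotic minimal mean square error (MMSE) of separation, averaged over the datasets. When $K/T$ has a positive limit, the MMSE is an explicit function of one free Fisher information per source. It strictly exceeds the Cramér-Rao lower bound, and it stays finite when $K>T$. When $T\ll K\ll T^2$, with more than polylogarithmic margins, it is an explicit constant times $K/T^2$. For randomly drawn mixing matrices, no estimator beats these values with non-vanishing probability. An algorithm that needs no initialization attains them, in the first regime to any prescribed relative accuracy. Consistent separation therefore takes $K^{1/2+o(1)}$ samples. We also give the exact error of the consistent roots of the likelihood equations, which can exceed the MMSE by an arbitrarily large factor.

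*Index Terms*—Joint blind source separation, independent vector analysis, independent subspace analysis, performance analysis, random matrices, free Fisher information

## I. INTRODUCTION

This work asks how accurately many datasets can be separated jointly from a limited number of samples. Joint independent subspace analysis (JISA) [1] combines multidimensional components [2] with independent vector analysis (IVA) [3]. Each of $K$ datasets is an unknown mixture of independent components, and corresponding components are dependent across datasets. This dependence makes even stationary white Gaussian sources separable.

Lahat and Jutten [1] derived the mean square error (MSE) of maximum likelihood (ML) JISA and identified it with the Cramér-Rao lower bound (CRLB). Results for one-dimensional components are given in [4]–[6]. These analyses hold for fixed $K$ as $T\to\infty$, where not knowing the source covariances costs nothing. The covariances, however, contain on the order of $K^2$ parameters, and the data contain on the order of $KT$ numbers. Once $K$ is comparable to $T$, these analyses identify neither the best possible error nor an estimator that achieves it.

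Recent high-dimensional studies give sample complexities or error rates for different models, such as one mixture observed in several environments [7] and a subspace shared by many data matrices [8]. On the algorithmic side, IVA is solved by iterative methods [9], and the sensitivity of JISA to initialization is raised in [1, Sec. VII-C]. We know of no exact error limit for IVA or JISA with a growing number of datasets.

Our contribution is such a limit, for Gaussian sources whose covariances have uniformly random eigenvectors and well-conditioned, non-constant spectra. If $K/T$ has a positive limit, the minimal MSE (MMSE) of component $i$ is

$$\frac1T\sum_{j\ne i}m_im_j\,\frac{\kappa_i+\kappa_j}{\kappa_i\kappa_j-1},$$

where $m_i$ is its dimension. This has the form of the CRLB of ordinary independent component analysis [10]. Here, however, $\kappa_i$ is computed from the limiting sample spectrum of the source. Up to normalization, it is a free Fisher information [11], [12]. We prove the lower bound for all estimators and give a matching algorithm. We also follow the error down to nearly $\sqrt K$ samples, and show that $O(\sqrt K)$ samples do not allow consistent separation.

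Several ideas are borrowed. Fitting a score function by linear projection is due to Pham and Garat [13]. The score in our problem involves the optimal shrinkage of a precision matrix, studied by Ledoit and Péché [14]. Our initial eigenvalue problem adapts the commutant method of Maehara and Murota [15]. The lower bound localizes the van Trees argument [16]. Free probability was applied to a different separation problem, with a single mixing matrix, in [17].

We use the following notation. The Frobenius norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The operator norm is $\|\cdot\|_{\rm op}$, and $\|\cdot\|_4$ is the Schatten 4-norm, so that $\|W\|_4^2\le\|W\|_{\rm op}\|W\|$. The trace divided by the size is $\overline{\rm tr}$, and $[F,W]=FW-WF$. Limits are taken as $K\to\infty$, in probability for random quantities. We write $a\prec b$, or $a=O_\prec(b)$, if $\Pr(|a|>b\log^CK)\to0$ for some constant $C$. Constants never depend on $K$ or $T$.

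Sec. II defines the model and Sec. III states the main theorem. Sec. IV analyses ML and proves the lower bound. Sec. V treats the number of samples needed. Sec. VI presents and analyses the algorithm. An example and a discussion follow in Secs. VII and VIII. The lemmas are proved in the appendices.

## II. MODEL AND PROBLEM FORMULATION

We observe

$$x^{[k]}(t)=A^{[k]}s^{[k]}(t),\qquad 1\le k\le K,\quad 1\le t\le T,\tag{1}$$

with unknown invertible $M\times M$ matrices $A^{[k]}$. Each $s^{[k]}(t)$ is split into $N\ge2$ parts of fixed sizes $m_1,\dots,m_N$. Stacking the $i$th parts over $k$ gives a vector $s_i(t)$ of length $n_i=Km_i$.

**Assumption 1.** Given $S_1,\dots,S_N$, the vectors $s_i(t)\sim\mathcal N(0,S_i)$ are independent over $i$ and $t$. The covariances are

$$S_i=U_i\Lambda_iU_i^\top,\tag{2}$$

with independent Haar orthogonal matrices $U_i$. The matrix $\Lambda_i$ is deterministic and diagonal, with $\overline{\rm tr}\,\Lambda_i=1$ and entries in a fixed interval $[1/L,L]$. Its spectral distribution converges to a law $\mu_i$ of variance $\theta_i>0$.

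This assumption holds throughout. The trace condition only fixes a scale. The simulations in [1] also use Haar eigenvectors. The covariances are drawn once for all $T$ samples, so a statement that holds with probability tending to one applies to all but a vanishing Haar fraction of them.

We study the following regimes:

- **A:** $K/T\to c\in(0,\infty)$. We put $c_i=m_ic$.
- **B:** $K/T\to\infty$ and $K/T^2\to0$.
- **B′:** as B, with both $K/T$ and $T^2/K$ growing faster than every power of $\log K$.

Let $Y_i=T^{-1/2}[s_i(1),\dots,s_i(T)]$. Stacking these matrices gives $Y$, with columns $T^{-1/2}s(t)$. Put $R=YY^\top$ and $G_i=Y_i^\top Y_i$. The matrices $Y_i$ are independent, and the law of each is invariant under rotations on the left and on the right.

For a $KM\times KM$ matrix $W$, we write $W_{ij}$ for the $n_i\times n_j$ block of components $i,j$, and $W^{[k]}$ for the $M\times M$ diagonal block of dataset $k$. The operator ${\rm bd}\{\cdot\}$ zeroes the entries whose row and column belong to different datasets. The space $\mathcal B=\{W:W={\rm bd}\,W\}$ contains the overall mixing matrix $A$. The coordinate projector onto component $i$, in $\mathbb R^M$ or in $\mathbb R^{KM}$, is $\Pi_i$. As in [1], the task is to estimate the oblique projectors $P_i=A\Pi_iA^{-1}\in\mathcal B$.

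## III. OPTIMAL COMPONENT SEPARATION

### A. Figure of Merit

For an estimate $\widehat P_i\in\mathcal B$, define

$${\rm MSE}_i=\frac1K\,\big\|A^{-1}(\widehat P_i-P_i)A\big\|^2.\tag{3}$$

The blocks $R^{[k]}$ tend to the identity uniformly in $k$ (Appendix E). Up to a factor $1+o_P(1)$, (3) is therefore the empirical error [1, eq. (20)], measured in source coordinates and averaged over the datasets.

### B. Estimating Equations

A demixing matrix $B\in\mathcal B$ produces the outputs $Z=BAY$. Given scalar functions $p_i$, let

$$g_{ij}(Z)={\rm bd}\{p_i(Z_iZ_i^\top)Z_iZ_j^\top\},\qquad i\ne j.\tag{4}$$

The likelihood equations [1, eq. (18)] are $g=0$ with $p_i(x)=1/x$. Other functions do better when $K$ is large.

In regime A, the spectral distribution of $R_{ii}$ converges, with all its moments, to the Marchenko–Pastur law $\nu_i$ determined by $(\mu_i,c_i)$ [18]. This law has compact support and no atom in $(0,\infty)$ [19]. Its first two moments are $1$ and $1+\theta_i+c_i$. Define

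$$\alpha_i(p)=(1-c_i)\int p\,d\nu_i+c_i\iint\frac{xp(x)-yp(y)}{x-y}\,d\nu_i(x)\,d\nu_i(y),\tag{5}$$

$$\kappa_i^{(d)}=\max_{\deg p\le d}\Big\{2\alpha_i(p)-\int xp(x)^2d\nu_i(x)\Big\},\qquad\kappa_i=\lim_{d\to\infty}\kappa_i^{(d)}.\tag{6}$$

The maximum is over polynomials. The classical counterpart of $\kappa_i$ is $\kappa_i^{\rm cl}=\int x^{-1}d\mu_i$. We shall show that $1<\kappa_i^{(1)}\le\kappa_i<\kappa_i^{\rm cl}$.

### C. Closed-Form Expression for the MMSE

Put

$$V_i(\kappa)=\sum_{j\ne i}m_im_j\frac{\kappa_i+\kappa_j}{\kappa_i\kappa_j-1},\qquad w_i=\frac{\theta_i^2}{m_i(1+\theta_i)},\tag{7}$$

$$v_i=\frac{V_i(\kappa)}T\ \text{ in regime A},\qquad v_i=\frac K{T^2}\sum_{j\ne i}\frac{2m_im_j}{w_i+w_j}\ \text{ in regime B}.\tag{8}$$

**Theorem 1.** *Let Assumption 1 hold.*

*(a) Draw the $A^{[k]}$ independently of one another and of the sources, with a fixed density $u^2$, where $u$ is smooth and compactly supported in the invertible matrices. In regimes A and B, every estimator satisfies*
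$$\Pr\{{\rm MSE}_i\le(1-\varepsilon)v_i\}\to0\qquad\text{for all }\varepsilon>0.$$
*The estimator may be randomized, and may know $u$ and all the $\Lambda_j$.*

*(b) For arbitrary invertible mixing matrices, the outputs of Algorithm 1 satisfy the following, after one relabelling common to all datasets. In regime A, for each fixed degree $d\ge1$,*
$$T\,{\rm MSE}_i\to V_i(\kappa^{(d)}),$$
*and $V_i(\kappa^{(d)})$ decreases to $V_i(\kappa)$ as $d\to\infty$. In regime B′, ${\rm MSE}_i/v_i\to1$.*

The support of $u$ may be arbitrarily small. By a union bound, (a) also covers estimators that return their $N$ projectors in an unknown order.

## IV. ERROR ANALYSIS

### A. Error Decomposition

If $BA=I+\mathcal E$ with $\|\mathcal E\|_{\rm op}\le1/2$, and $\widehat P_i=B^{-1}\Pi_iB$, then

$$\big\|A^{-1}\widehat P_iA-\Pi_i-[\Pi_i,\mathcal E]\big\|\le C\|\mathcal E\|_{\rm op}\|\mathcal E\|.\tag{9}$$

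The leading term of $K\,{\rm MSE}_i$ is thus $\sum_{j\ne i}(\|\mathcal E_{ij}\|^2+\|\mathcal E_{ji}\|^2)$. The next two lemmas, proved in Appendix B, evaluate the Khatri-Rao products and the gradients that determine it.

**Lemma 1.** *Let $U=\bigoplus_iU_i$ with independent Haar $U_i\in SO(n_i)$. Let $F=UF_0U^\top$ and $F'=UF_0'U^\top$, where $F_0,F_0'$ are deterministic with bounded operator norms. Uniformly in $F_0,F_0'$:*

1. *$EF=\sum_i(\overline{\rm tr}F_{ii})\Pi_i$, and the largest entry of $F-EF$ is $\prec K^{-1/2}$.*
2. *The operator $\mathcal L(W)={\rm bd}\{FWF'\}$ on $\mathcal B$ satisfies $\|\mathcal L-E\mathcal L\|_{\rm op}\prec K^{-1/4}$.*
3. *For $i\ne j$, the mean of $F_{ia}W_{ab}F'_{bj}$ is $(\overline{\rm tr}F_{ii})(\overline{\rm tr}F'_{jj})W_{ij}$ if $(a,b)=(i,j)$. It has norm $O(\|W\|/K)$ if $(a,b)=(j,i)$, and it is zero otherwise.*

Since $UY$ has the law of $Y$ for independent $U$, the lemma applies to bounded products of blocks of $R$ and their inverses.

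A *transform* of $Y_i$ is a matrix $a=f(R_{ii})Y_i$, where the function $f$ may depend on the eigenvalues of $R_{ii}$. We call it *flat* if $\|a\|_{\rm op}^2=O_P(\|a\|^2/T)$. The matrix $Y_i$ itself is flat.

**Lemma 2.** *In regime A or B, let $a,a'$ be flat transforms of $Y_i$, and let $b,b'$ be flat transforms of $Y_j$, with $j\ne i$. Then*
$$KT\,\langle{\rm bd}\{ab^\top\},{\rm bd}\{a'b'^\top\}\rangle=\langle a,a'\rangle\langle b,b'\rangle+o_P(\|a\|\|a'\|\|b\|\|b'\|).$$

On matrices $\mathcal E\in\mathcal B$ with zero blocks $\mathcal E_{ii}$, define $(J(\gamma)\mathcal E)_{ij}=\gamma_i\mathcal E_{ij}+\mathcal E_{ji}^\top$. This operator acts on each pair $(\mathcal E_{ij},\mathcal E_{ji}^\top)$ through the matrix

$$J_{ij}(\gamma)=\begin{bmatrix}\gamma_i&1\\1&\gamma_j\end{bmatrix}.$$

In regime A, suppose that $g_{ij}={\rm bd}\{\psi_iY_j^\top\}$ for flat transforms $\psi_i$ with $\|\psi_i\|^2/n_i\to\gamma_i$ and $\langle\psi_i,Y_i\rangle/n_i\to1$. By Lemma 2, the Gram matrix of $(g_{ij},g_{ji}^\top)$ tends to $c\,m_im_jJ_{ij}(\gamma)$. Hence, if $\mathcal E=J(\gamma')^{-1}g$ with all $\gamma_i'>1$,

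$$\|\mathcal E_{ij}\|^2+\|\mathcal E_{ji}\|^2\to c\,m_im_j\,{\rm tr}\{J_{ij}(\gamma')^{-2}J_{ij}(\gamma)\}.\tag{10}$$

### B. Influence Function

Let $\alpha_i^Y$ be the functional (5) formed with $n_i/T$ and the spectral distribution of $R_{ii}$. Let $\beta_i^Y(p)=\overline{\rm tr}\{R_{ii}p(R_{ii})\}$.

**Lemma 3.** *In regime A, let $p_i(x)=x^r$ with $r\ge0$, or let $p_i(x)=1/x$ and $c_i<1$. There are $\delta_0>0$ and $\epsilon_K\prec K^{-1/4}$ such that, with probability tending to one, every $\mathcal E\in\mathcal B$ with $\|\mathcal E\|_{\rm op}\le\delta_0$ satisfies*

$$\big\|g_{ij}((I+\mathcal E)Y)-g_{ij}(Y)-\alpha_i^Y(p_i)\mathcal E_{ij}-\beta_i^Y(p_i)\mathcal E_{ji}^\top\big\|\le\epsilon_K\|\mathcal E\|+C\|\mathcal E\|_4^2.\tag{11}$$

*Moreover, $\|g_{ij}(Y)\|_{\rm op}\prec K^{-1/2}$.*

The proof is in Appendix C. The bound is uniform, so $\mathcal E$ may depend on the data.

### C. Closed-Form MSE of Maximum Likelihood

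The Fisher information per sample in [1, eq. (33)] is the operator that maps $\mathcal E$ to the blocks ${\rm bd}\{S_i^{-1}\mathcal E_{ij}S_j\}+\mathcal E_{ji}^\top$. By Lemma 1, its distance to $J(\kappa^{\rm cl})$ in operator norm tends to zero. The classical CRLB on (3) is therefore asymptotic to $V_i(\kappa^{\rm cl})/T$.

The likelihood equations are invariant under invertible scaling within each component of each dataset. We call a root *consistent* if it can be scaled so that $BA=I+\mathcal E$, with all $\mathcal E_{ii}=0$ and $\|\mathcal E\|_{\rm op}\to0$.

**Theorem 2.** *In regime A, suppose that all $c_i<1$, and write $k_i=\kappa_i^{\rm cl}$. A consistent root of the likelihood equations exists with probability tending to one. Every consistent root satisfies*

$$T\,{\rm MSE}_i\to V_i(\kappa^{\rm cl})+\sum_{j\ne i}m_im_j\frac{\frac{c_i}{1-c_i}k_i(1+k_j^2)+\frac{c_j}{1-c_j}k_j(1+k_i^2)}{(k_ik_j-1)^2}.\tag{12}$$

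*Proof.* The Marchenko–Pastur equation [18], evaluated at zero, gives $\overline{\rm tr}R_{ii}^{-1}\to k_i/(1-c_i)$. Thus $\alpha_i^Y(1/x)\to k_i>1$, while $\beta_i^Y(1/x)=1$. Let $J^Y$ be the linear operator in (11), and put $\mathcal E_0=-(J^Y)^{-1}g(Y)$. Then $\|\mathcal E_0\|\prec1$ and $\|\mathcal E_0\|_4\prec K^{-1/4}$.

On the ball $\|\mathcal E-\mathcal E_0\|\le K^{-1/8}$, the right side of (11) is $\prec K^{-1/4}$. The map $\mathcal E\mapsto\mathcal E-(J^Y)^{-1}g((I+\mathcal E)Y)$ therefore sends this ball into itself. Brouwer's theorem gives a consistent root.

For any consistent root, (11) gives $\|\mathcal E-\mathcal E_0\|=o_P(\|\mathcal E\|)$. Now apply (9) and (10), with $\gamma_i'=k_i$ and $\gamma_i=k_i/(1-c_i)$. ∎

The limit (12) diverges as $\max_jc_j\uparrow1$. The MMSE does not, since $\kappa_j^{(1)}$ stays away from $1$ for bounded $c$ (Appendix D).

### D. Fisher Information

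Integrating out $U_i$ gives the marginal density of $Y_i$. Its logarithmic gradient is $-T\phi_i$, where

$$\phi_i=D_iY_i,\qquad D_i=E\{S_i^{-1}\mid Y_i\},\qquad\|D_i\|_{\rm op}\le L.$$

**Lemma 4.** *The matrix $\phi_i$ is a transform of $Y_i$.*

*In regime A, $\|\phi_i\|^2/n_i\to\kappa_i$ and $\langle\phi_i,Y_i\rangle/n_i\to1$. Also $1<\kappa_i^{(1)}\le\kappa_i<\kappa_i^{\rm cl}$.*

*In regime B, the transforms $\phi_i-Y_i$ and $a_i=Y_i(G_i-\frac{n_i}TI)$ are flat, and their cosines with $Y_i$ tend to zero. Also*
$$\|\phi_i-Y_i\|^2/T\to m_iw_i,\qquad E\|\phi_i-Y_i\|^2=O(T),\qquad T\|a_i\|^2/n_i^2\to1+\theta_i.$$

The proof is in Appendix D. Its main point is that $D_i$ is a monotone function of $R_{ii}$. It therefore cannot oscillate between neighbouring eigenvalues, and polynomials capture all of its information.

The function $(a+b)/(ab-1)$ is strictly decreasing in $a,b>1$. Hence $V_i(\kappa)>V_i(\kappa^{\rm cl})$ for every $c>0$.

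### E. The Lower Bound

*Proof of Theorem 1(a).* Fix $i$ and write $v=v_i$, so that $v\to0$. We first choose a space $\mathbb E\subset\mathcal B$ of perturbations and a positive operator $J$ on it.

- In regime A, $\mathbb E$ consists of the matrices supported on the blocks $(i,j)$ and $(j,i)$, $j\ne i$. We take $J=J(\kappa)$.
- In regime B, $\mathbb E$ consists of the antisymmetric matrices with that support. On the pair $(i,j)$, $J$ multiplies by $T(w_i+w_j)/(2K)$.

In both cases, ${\rm tr}\,J^{-1}=KTv$ and $\|J^{-1}\|_{\rm op}=O(Tv)$.

Let $g^*$ be the orthogonal projection onto $\mathbb E$ of the matrix with blocks ${\rm bd}\{\phi_aY_b^\top\}$. We claim that

$$\|J^{-1}g^*\|/\sqrt{Kv}\to1\quad\text{in }L^1.\tag{13}$$

In regime A, convergence in probability follows from Lemma 4 and (10). In regime B,
$$2g^*_{ij}={\rm bd}\{(\phi_i-Y_i)Y_j^\top-Y_i(\phi_j-Y_j)^\top\}.$$
Lemmas 2 and 4 give $\|g_{ij}^*\|^2\to m_im_j(w_i+w_j)/4$, which yields the same conclusion. The second moment of the ratio in (13) is bounded, by the exact mean in the proof of Lemma 2 and the moment bounds on $\phi_a$ and $\phi_a-Y_a$. This proves (13).

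For $\xi\in\mathbb E$, let $\partial_\xi$ differentiate along $A\mapsto Ae^{\tau\xi}$, with the observations and the estimate held fixed. Every $\xi^{[k]}$ has zero trace, so this flow preserves determinants and Lebesgue measure. It sends $Y$ to $e^{-\tau\xi}Y$. The derivative of the joint log-density of $A$ and the observations is therefore $\langle\xi,Tg^*+h\rangle$. Here $h$ comes from the prior, and $E\|h\|^2=O(K)$.

Put $\Xi=A^{-1}\widehat P_iA-\Pi_i$, and let $e$ be the projection of $[\Pi_i,\Xi]$ onto $\mathbb E$. Then $\|e\|\le\|\Xi\|$. For a unit $\xi$ supported on dataset $k$,
$$\partial_\xi\Xi=[\Pi_i+\Xi,\xi],\qquad\partial_\xi e=\xi+O(\|\Xi^{[k]}\|),$$
because $[\Pi_i,[\Pi_i,\xi]]=\xi$.

Let $\chi\in[0,1]$ be a smooth function of $\|\Xi\|^2/(Kv)$, equal to one up to $1-\varepsilon$ and to zero beyond $1-\varepsilon/2$. Integrate $\partial_\xi(\chi\langle J^{-1}e,\xi\rangle)$ by parts in $A$, and sum over an orthonormal basis of $\mathbb E$ whose elements each involve one dataset. The prior has compact support, so there is no boundary term:

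$$E\Big\{\chi\sum_\xi\langle J^{-1}\partial_\xi e,\xi\rangle\Big\}+E\{\partial_{J^{-1}e}\chi\}=-E\{\chi\langle e,J^{-1}(Tg^*+h)\rangle\}.\tag{14}$$

On the support of $\chi$, we have $\|\Xi\|^2\le(1-\varepsilon/2)Kv$ and $\sum_k\|\Xi^{[k]}\|\le K\sqrt v$. The terms of (14) are bounded as follows.

- The first term is $KTv\,(E\chi+O(\sqrt v))$.
- The second is at most $C\|J^{-1}\|_{\rm op}(1+\sqrt{Kv})=o(KTv)$ in absolute value.
- The term containing $h$ is $O(\|J^{-1}\|_{\rm op}K\sqrt v)=o(KTv)$.
- By (13), the term containing $g^*$ is at most $KTv\,(\sqrt{1-\varepsilon/2}\,E\chi+o(1))$.

Thus $(1-\sqrt{1-\varepsilon/2})\,E\chi\le o(1)$. The probability in (a) is at most $E\chi$, so it tends to zero. ∎

## V. WELL-POSEDNESS WITH FEW SAMPLES

The joint sample covariance is singular when $T<KM$, yet separation remains possible with far fewer samples.

**Corollary 1.** *Under Assumption 1, if $T\ge K^{1/2+\varepsilon}$ for a fixed $\varepsilon>0$, there is an estimator with ${\rm MSE}_i\to0$ for all $i$, up to relabelling. If $T=O(\sqrt K)$, no estimator achieves this under the prior of Theorem 1(a).*

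*Proof.* For the first statement, discard samples if necessary and apply Theorem 1(b) in regime B′.

For the second, suppose that the errors are at most $\delta_K\to0$ with probability tending to one. We may take $\delta_K\ge K^{-1/2}$. The sample size $T'=\lceil\sqrt K\,\delta_K^{-1/4}\rceil$ eventually exceeds $T$ and lies in regime B. An estimator given $T'$ samples may ignore all but $T$ of them. Theorem 1(a) then forces an error of order at least $\sqrt{\delta_K}$, a contradiction. ∎

## VI. ALGORITHM

The algorithm is given $N$ and, in regime A, a degree $d$. It needs neither the spectra nor the dimensions $m_i$. Apart from $K$ separate minimizations of fixed size in step 4, it uses only linear algebra on matrices of polynomial size.

**Algorithm 1** JISA with many datasets

1. Whiten each dataset with its sample covariance, and let $z(t)$ be the stacked whitened sample. On symmetric $W\in\mathcal B$, define the self-adjoint operator
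$$\mathcal T(W)=\frac1{T(T-1)}\sum_{t\ne t'}\big(z(t)^\top Wz(t')\big)\,{\rm bd}\{z(t)z(t')^\top\}-W.\tag{15}$$
2. Let $W$ be $\sqrt K$ times a standard Gaussian vector in the span of the $N$ leading eigenvectors of $\mathcal T$. Sort the eigenvalues of each $W^{[k]}$ and average the sorted lists over $k$. Cut the averaged list at its $N-1$ largest gaps. Let $\widehat\Pi_i^{[k]}$ project onto the eigenvectors of $W^{[k]}$ in the $i$th group, and take the size of that group as $m_i$.
3. Put $\widehat\theta_i=\langle\widehat\Pi_i,\mathcal T(\widehat\Pi_i)\rangle/n_i$ and $H_i=\mathcal T(\widehat\Pi_i)/\widehat\theta_i$. Compute $\widehat w_i$ from $\widehat\theta_i$ by (7).
4. For each $k$, minimize $\sum_i\widehat w_i\|OH_i^{[k]}O^\top-\Pi_i\|^2$ over orthogonal $M\times M$ matrices $O$. Let $B^{[k]}$ be the minimizer times the whitening matrix.
5. *(Regime A only.)* Let $Z$ be the outputs of $B$. Solve the degree-$d$ problem (6) using $n_i/T$ and the spectral distribution of $Z_iZ_i^\top$. Call its maximizer $\widehat p_i$ and its value $\widehat\kappa_i$. Form (4) with $\widehat p_i$, and replace $B$ by $(I-J(\widehat\kappa)^{-1}g(Z))B$.
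6. Return $\widehat P_i=B^{-1}\Pi_iB$.

For the analysis, put $\eta=\sqrt K/T$ and $\vartheta_i=\overline{\rm tr}\Lambda_i^2-1$, so that $\vartheta_i\to\theta_i$. Both $K^{-1/2}$ and $T^{-1/2}$ are $O(\eta)$. Let $\mathcal T_1$ be (15) with $s(t)$ in place of $z(t)$, and let
$$\mathcal T_0(W)=\sum_i\vartheta_i\,\Pi_i\,\langle\Pi_i,W\rangle/n_i.$$

**Lemma 5.** *In regimes A and B′:*

1. *$\|\mathcal T_1-\mathcal T_0\|_{\rm op}\prec\eta+K^{-1/4}$.*
2. *$\|\mathcal T_1(W)\|_{\rm op}\prec\eta\|W\|$, uniformly in $W$.*
3. *$\mathcal T_1(\Pi_i)=\vartheta_i\Pi_i+\Upsilon_i$ with $\|\Upsilon_i\|_{\rm op}\prec\eta$. For $j\ne i$, and $a_i$ as in Lemma 4, $\|(\Upsilon_i)_{ij}-{\rm bd}\{a_iY_j^\top\}\|_{\rm op}\prec\eta T^{-1/2}$.*

The proof is in Appendix E.

*Proof of Theorem 1(b).* The whitened sample equals $\Delta s(t)$, with $\Delta=({\rm bd}R)^{-1/2}$, up to an orthogonal factor in $\mathcal B$. The algorithm is equivariant under that factor, so we omit it. We have $\|\Delta-I\|_{\rm op}\prec T^{-1/2}$ and
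$$\mathcal T(W)=\Delta\mathcal T_1(\Delta W\Delta)\Delta+\Delta^2W\Delta^2-W.$$
In particular, $\|\mathcal T-\mathcal T_1\|_{\rm op}\prec\eta$.

*Step 2.* By Lemma 5(1), all eigenvalues of $\mathcal T$ beyond the leading $N$ tend to zero. By Lemma 5(3), $\|\mathcal T(\Pi_i)-\vartheta_i\Pi_i\|\prec\eta\sqrt K$. The angle between the leading eigenspace and ${\rm span}\{\Pi_i\}$ is therefore $\prec\eta$. Hence
$$\Big\|W-\sum_i\omega_i\Pi_i\Big\|\prec\eta\sqrt K,\qquad\omega_i=\langle W,\Pi_i\rangle/n_i.$$
Given the data, $\omega$ is Gaussian, with covariance tending to ${\rm diag}(1/m_i)$. Its entries are thus separated by $1/\log K$ with probability tending to one. By Weyl's inequality, the averaged list is within $O_\prec(\eta)$ of the sorted $\omega_i$, each repeated $m_i$ times, so the cuts are correct. Fact 5 of Appendix A, applied in each dataset, gives $\|\widehat\Pi_i-\Pi_i\|\prec\eta\sqrt K$ after relabelling.

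*Step 3.* Put $\Xi_i=\Delta\widehat\Pi_i\Delta-\Pi_i$, so that $\|\Xi_i\|\prec\eta\sqrt K$. Then

$$\mathcal T(\widehat\Pi_i)=\vartheta_i\Pi_i+\Upsilon_i+\Delta\mathcal T_1(\Xi_i)\Delta+O_\prec(T^{-1/2}),\tag{16}$$

with the last term measured in operator norm. It follows that $\widehat\theta_i-\vartheta_i\prec\eta$.

*Step 4.* In each dataset, $Q_i=O^\top\Pi_iO$ defines a point $Q=(Q_i)$ nearest to $H=(H_i)$ on a compact smooth manifold through $\Pi=(\Pi_i)$. Thus $Q^{[k]}-\Pi$ is the weighted projection of $H^{[k]}-\Pi$ onto the tangent space, up to an error of at most

$$C\min\{\|H^{[k]}-\Pi\|,\ \|H^{[k]}-\Pi\|^2\}.\tag{17}$$

Tangent vectors have the form $([\Pi_i,\Omega])_i$ with $\Omega$ antisymmetric. Least squares gives the projection as
$$\Omega_{ij}=\frac{\widehat w_i(H_i)_{ij}-\widehat w_j(H_j)_{ij}}{\widehat w_i+\widehat w_j}.$$

*Conclusion in regime B′.* By Lemma 5(1), $\mathcal T_1(\Xi_i)$ differs from $\mathcal T_0(\Xi_i)$ by $o_P(\eta\sqrt K)$ in Frobenius norm. The matrix $\mathcal T_0(\Xi_i)$ is a combination of the $\Pi_j$ with coefficients $\prec\eta$. Therefore (16) gives $H_i-\Pi_i=H_i'+H_i''$, where
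$$\|H_i'\|_{\rm op}\prec\eta,\qquad(H_i')_{ij}=(\Upsilon_i)_{ij}/\widehat\theta_i,\qquad\|H_i''\|=o_P(\eta\sqrt K).$$
The error (17) is at most $C(\|H'^{[k]}\|^2+\|H''^{[k]}\|)$, so its squares sum to $o_P(K\eta^2)$.

By Lemmas 2, 4 and 5(3), $\|(H_i)_{ij}\|^2/(K\eta^2)\to m_im_j/w_i$, and $(H_i)_{ij}$ is asymptotically orthogonal to $(H_j)_{ij}$. Hence
$$\frac{\|\Omega_{ij}\|^2}{K\eta^2}\to\frac{m_im_j}{w_i+w_j}.$$
Finally, $A^{-1}\widehat P_iA=\Delta^{-1}Q_i\Delta$ differs from $Q_i$ by $o_P(\eta\sqrt K)$. Since $\|[\Pi_i,\Omega]\|^2=2\sum_{j\ne i}\|\Omega_{ij}\|^2$, we obtain ${\rm MSE}_i/v_i\to1$.

*Conclusion in regime A.* Here $\eta\asymp K^{-1/2}$. Lemma 5(2) and (16) give $\|H_i-\Pi_i\|_{\rm op}\prec K^{-1/2}$. After step 4, therefore, $Z=(I+\mathcal E)Y$ with $\|\mathcal E\|_{\rm op}\prec K^{-1/2}$. This holds up to orthogonal transformations within each component of each dataset, under which step 5 is equivariant.

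The quadratic form in (6) is positive definite, because $x\,d\nu_i$ has no atoms. So $\widehat p_i$ converges to the maximizer in (6), and $\widehat\kappa_i\to\kappa_i^{(d)}>1$. The normal equations give $\alpha_i^Z(\widehat p_i)=\widehat\kappa_i$ and $\beta_i^Z(\widehat p_i)=\alpha_i^Z(1)=1$. Replacing $Z$ by $Y$ changes these two quantities by $O_\prec(K^{-1/2})$. Applying Lemma 3 to each monomial yields
$$\|g(Z)-g(Y)-J(\widehat\kappa)\mathcal E^{\rm off}\|\prec K^{-1/4},$$
where $\mathcal E^{\rm off}$ keeps the blocks with $i\ne j$.

After the update, $BA=I+\mathcal E'$ with
$$\|\mathcal E'-(\mathcal E-\mathcal E^{\rm off})+J(\widehat\kappa)^{-1}g(Y)\|\prec K^{-1/4}.$$
In particular, $\|\mathcal E'\|_{\rm op}\prec K^{-1/4}$ and $\|\mathcal E'\|\prec1$, so the error in (9) tends to zero. Apply (10) with the limiting polynomials, for which $\gamma=\gamma'=\kappa^{(d)}$. This gives $T\,{\rm MSE}_i\to V_i(\kappa^{(d)})$. The limit in $d$ follows from (6) and the monotonicity of $V_i$. ∎

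## VII. A SOLVABLE EXAMPLE

Let $\mu_i$ be the limiting spectrum of an inverse Wishart matrix, with mean one and variance $\theta$. Then

$$\kappa_i^{\rm cl}=1+\theta,\qquad\kappa_i=1+\frac{\theta^2}{\theta+c_i(1+\theta)}.\tag{18}$$

To see this, note that $\kappa_i$ depends only on $(\mu_i,c_i)$. We may therefore take $S_i^{-1}$ to be Wishart with $\rho$ degrees of freedom and scale $(\rho-n_i)^{-1}I$, where $n_i/(\rho-n_i)\to\theta$. By conjugacy,
$$D_i=(\rho+T)\big((\rho-n_i)I+TR_{ii}\big)^{-1}.$$
By (19) below, the limit of this function of $R_{ii}$ represents $\alpha_i$ in $L^2(x\,d\nu_i)$. Hence $\kappa_i=\lim\overline{\rm tr}(D_i^2R_{ii})$.

The matrix $F=\frac{\rho-n_i}{\rho+T}D_i$ has the spectrum of a matrix beta variable. Its first two moments give
$$\overline{\rm tr}\,F(I-F)\sim\frac{\rho T}{(\rho+T)^2}\Big(1-\frac{n_i}{\rho+T}\Big).$$
Substituting into $D_i^2R_{ii}=\frac{(\rho+T)^2}{(\rho-n_i)T}F(I-F)$ gives (18).

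Table I evaluates the limits of $T\,{\rm MSE}_i$ for two one-dimensional components with $\theta=1$. Its entries come from the formulas, not from simulations.

**Table I**

| $K/T$ | 1/4 | 1/2 | 9/10 | 2 | 10 |
|---|---|---|---|---|---|
| Classical CRLB | 1.33 | 1.33 | 1.33 | 1.33 | 1.33 |
| MMSE, eq. (8) | 1.88 | 2.40 | 3.22 | 5.45 | 21.5 |
| Likelihood root, eq. (12) | 2.07 | 3.56 | 21.3 | undefined | undefined |

## VIII. DISCUSSION

### A. Link with the Classical Analysis

The pairwise structure of the error found in [1] survives when $K$ grows, but the information in each source changes. With known covariances, the score is $S_i^{-1}Y_i$. When they are unknown, only its conditional mean $D_iY_i$ is available. The gap $\kappa_i^{\rm cl}-\kappa_i$ is the normalized power of the difference. ML uses $R_{ii}^{-1}Y_i$ instead, and the small eigenvalues of $R_{ii}$ cause the divergence in (12).

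### B. Scope and Possible Extensions

The results concern Gaussian sources, fixed $M$ and rotation-invariant covariances. Prior structure in the covariances, such as sparsity, defines a different problem and may allow a smaller error. Theorem 2 concerns consistent roots; we have not shown that a global maximizer of the likelihood is one of them. The exact error in the critical window $T\asymp\sqrt K$ remains open.

## APPENDIX A
## STANDARD FACTS

We use Gaussian integration by parts, the Gaussian Poincaré inequality and the following results.

1. *Concentration* [20, Thm. 5.17]. On a product of groups $SO(n)$ with all $n\ge n_0\ge3$, a function that is $\lambda$-Lipschitz in Frobenius norm deviates from its mean by more than $\tau$ with probability at most $2e^{-n_0\tau^2/(C\lambda^2)}$.
2. *Gaussian matrices* [21]. Let $\Gamma$ be $n\times T$ with independent $\mathcal N(0,1/T)$ entries and $T=O(n)$. Let $F$ be symmetric with bounded operator norm. The Hanson–Wright inequality and a net give, for $\tau\ge C$,
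$$\Pr\big\{\|\Gamma^\top F\Gamma-({\rm tr}F/T)I\|_{\rm op}>\tau\sqrt{n/T}\big\}\le2e^{-\tau T/C}.$$
If $\lim n/T<1$, then $\Gamma\Gamma^\top$ is bounded below with probability tending to one.
3. *Rudelson's inequality* [22]. Let $F_t$ be independent positive semidefinite matrices of size $O(K)$. Put $b=E\max_t\|F_t\|_{\rm op}$ and $m=\|\sum_tEF_t\|_{\rm op}$. Then
$$\delta:=E\Big\|\sum_t(F_t-EF_t)\Big\|_{\rm op}\le C\big(\sqrt{mb\log K}+b\log K\big).$$
Indeed, symmetrization and the noncommutative Khintchine inequality give $\delta\le C\sqrt{b(m+\delta)\log K}$.
4. *Gaussian polynomials* [23, Ch. 6]. A polynomial of degree at most four in Gaussian variables exceeds $\tau$ times its $L^2$ norm with probability at most $Ce^{-\sqrt\tau/C}$.
5. *Davis–Kahan theorem* [24]. Suppose that a group of consecutive eigenvalues of a symmetric matrix is separated from the rest by $\delta$. A symmetric perturbation $F$ changes the projector of that group by at most $C\|F\|/\delta$.

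## APPENDIX B
## PROOFS OF LEMMAS 1 AND 2

*Lemma 1.* The mean in part 1 follows from invariance. The bound follows from Fact 1 and a union bound.

For part 3, unless $\{a,b\}=\{i,j\}$, one of $U_i,U_j$ appears exactly once and the mean is zero. The case $(a,b)=(i,j)$ follows from independence. In the remaining case, the second moments of Haar matrices give the mean $\langle F_{ij},F'_{ij}\rangle W_{ji}^\top/(n_in_j)$.

For part 2, subtract the means from $F$ and $F'$. These means are diagonal, so by part 1 the mixed terms are centred operators of norm $\prec K^{-1/2}$. We may thus assume $EF=EF'=0$. All entries of $\mathcal N=\mathcal L-E\mathcal L$ are then $\prec1/K$, uniformly.

Let $\delta=K^{-1/4}$ and $\|W\|\le1$. Split $W=W'+W''$, where $W'$ keeps the datasets with $\|W^{[k]}\|>\delta$. Then $\sum_k\|W'^{[k]}\|\le1/\delta$, and so $\|\mathcal NW'\|\prec K^{-1/2}/\delta=K^{-1/4}$, uniformly in $W$.

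The matrix $W''$ lies in the set $\{\|W\|\le1,\ \|W\|_{\rm op}\le\delta\}$. For fixed $W$ in this set, the map $U\mapsto\mathcal NW$ is $C\delta$-Lipschitz. Each of its $KM^2$ coordinates has variance at most $C\delta^2/K$, so $E\|\mathcal NW\|\le C\delta$. By Fact 1,
$$\Pr\{\|\mathcal NW\|>C\delta+\delta\log K\}\le2e^{-K\log^2K/C}.$$
The set has a $\delta$-net of at most $(3/\delta)^{KM^2}$ points, and $\|\mathcal N\|_{\rm op}\le C$ always. A union bound over the net completes the proof. ∎

*Lemma 2.* Normalize the four matrices to unit Frobenius norm. Their joint law is unchanged if we replace $(a,a')$ by $(U_ia,U_ia')$ and $(b,b')$ by $(U_jbV,U_jb'V)$, where $U_i,U_j,V$ are new independent Haar rotations. Condition on the original matrices.

Each of the $Km_im_j$ retained entries contributes $\langle a,a'\rangle\langle b,b'\rangle/(n_in_jT)$ to the mean of the inner product. That mean is therefore exactly $\langle a,a'\rangle\langle b,b'\rangle/(KT)$.

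By flatness, $\|{\rm bd}\{ab^\top\pm a'b'^\top\}\|$ has Lipschitz constant $O_P(1/T)$ in the rotations. By Fact 1, its standard deviation is $O_P(T^{-3/2})$. This is $o_P((KT)^{-1/2})$, because $K=o(T^2)$. Polarization finishes the proof. ∎

## APPENDIX C
## FIRST-ORDER EXPANSION OF THE ESTIMATING EQUATIONS

We prove Lemma 3. By Fact 2, we may assume that $R$ is bounded, and also $R_{ii}^{-1}$ when it is needed. The perturbed covariance is $R+\mathcal ER+R\mathcal E^\top+\mathcal ER\mathcal E^\top$. Expand $p_i(R_{ii})R_{ij}$, using a Neumann series if $p_i=1/x$. By Hölder's inequality, the terms with at least two factors $\mathcal E$ have total norm at most $C\|\mathcal E\|_4^2$.

Each linear term has the form ${\rm bd}\{F_{ia}W_{ab}F'_{bj}\}$ with $W=\mathcal E$ or $W=\mathcal E^\top$. By Lemma 1, up to an operator of norm $\prec K^{-1/4}$, only the terms with $(a,b)=(i,j)$ remain, with their outer factors replaced by normalized traces.

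The only such term in $\mathcal E^\top$ is $p_i(R_{ii})R_{ii}\mathcal E_{ji}^\top$, which gives $\beta_i^Y(p_i)$. For $p_i=x^r$, the coefficient of $\mathcal E_{ij}$ is
$$\overline{\rm tr}R_{ii}^r\;\overline{\rm tr}R_{jj}+\sum_{l=0}^{r-1}\overline{\rm tr}R_{ii}^l\;\overline{\rm tr}(R_{ji}R_{ii}^{r-1-l}R_{ij}).$$
For $p_i=1/x$, it is $\overline{\rm tr}R_{ii}^{-1}\;\overline{\rm tr}(R_{jj}-R_{ji}R_{ii}^{-1}R_{ij})$.

If $F$ is a bounded $T\times T$ matrix independent of $Y_j$, then $\overline{\rm tr}(Y_jFY_j^\top)$ has conditional mean ${\rm tr}F/T$ and variance $O(K^{-2})$. Up to $O_P(1/K)$, the two coefficients are therefore
$$\overline{\rm tr}R_{ii}^r+\frac{n_i}T\sum_{l=0}^{r-1}\overline{\rm tr}R_{ii}^l\;\overline{\rm tr}R_{ii}^{r-l}\qquad\text{and}\qquad\Big(1-\frac{n_i}T\Big)\overline{\rm tr}R_{ii}^{-1}.$$
Each equals $\alpha_i^Y(p_i)$. The bound on $g_{ij}(Y)$ follows from Lemma 1(1). ∎

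## APPENDIX D
## LIMIT OF THE FISHER INFORMATION

We prove Lemma 4. Drop the index $i$, so that $R$ now denotes $R_{ii}$, and put $q=n/T$.

*Monotonicity.* The function $\Psi(R)=\log E_U\exp\{-\frac T2{\rm tr}(S^{-1}R)\}$ is convex and invariant under orthogonal conjugation, and $D=-\frac2T\nabla\Psi(R)$. By invariance, $D$ commutes with every orthogonal matrix that commutes with $R$. Thus $D=f(R)$, where $f$ depends only on the spectrum.

Apply the monotonicity of $\nabla\Psi$ to $R$ and to the matrix obtained by exchanging two of its eigenvalues $x,y$. This gives $(f(x)-f(y))(x-y)\le0$. We extend $f$ to a nonincreasing function with values in $[1/L,L]$.

*A compactness statement.* Let $\sigma_K$ be measures on a bounded interval whose moments converge to those of an atomless measure $\sigma$. Let $h_K$ be uniformly bounded monotone functions with $\int ph_K\,d\sigma_K\to\ell(p)$ for every polynomial $p$. Then

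$$\int h_K^2\,d\sigma_K\to\sup_p\Big\{2\ell(p)-\int p^2d\sigma\Big\}.\tag{$*$}$$

Indeed, by Helly's theorem, every subsequence has a further subsequence along which $h_K$ converges to a monotone $h$ at its continuity points. The discontinuities form a $\sigma$-null set. Hence $\ell(p)=\int ph\,d\sigma$ and $\int h_K^2d\sigma_K\to\int h^2d\sigma$. Polynomials are dense in $L^2(\sigma)$, which gives $(*)$.

Arguing by contradiction, for any given bounds and accuracy, finitely many approximate moment conditions imply $(*)$ to that accuracy. So $(*)$ also holds with convergence and boundedness in probability.

*Regime A.* Gaussian integration by parts, applied to the vector field $Y\mapsto R^rY$, gives

$$E\,\overline{\rm tr}(S^{-1}R^{r+1})=E\Big\{\Big(1+\frac rT\Big)\overline{\rm tr}R^r+q\sum_{l=0}^{r-1}\overline{\rm tr}R^l\;\overline{\rm tr}R^{r-l}\Big\}\to\alpha(x^r).\tag{19}$$

The variance of $\overline{\rm tr}(S^{-1}R^{r+1})$ tends to zero by the Poincaré inequality and Fact 2. Conditioning on $Y$ therefore gives $\overline{\rm tr}\{f(R)R^{r+1}\}\to\alpha(x^r)$. The case $r=0$ is $\langle\phi,Y\rangle/n\to1$. Apply $(*)$ to $f$ and to the spectral distribution of $R$ weighted by $x$. This gives $\|\phi\|^2/n\to\kappa$.

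Let $b_r$ be the moments of $\nu$. The polynomials $1$ and $x-b_2$ are orthogonal in $L^2(x\,d\nu)$, and $\alpha$ takes the values $1$ and $-\theta$ on them. Hence
$$\kappa^{(1)}=1+\frac{\theta^2}{b_3-b_2^2}>1.$$

Since $\phi$ is a conditional mean, $E\|S^{-1}Y-\phi\|^2/n\to\kappa^{\rm cl}-\kappa$. The matrix $\phi Y^\top$ is symmetric, so
$$\|[S^{-1},R]\|\le2\|Y\|_{\rm op}\|S^{-1}Y-\phi\|.$$
The second moments of a Wishart matrix give $E\|[S^{-1},R]\|^2/n=2q(\overline{\rm tr}S^{-1}-1)$. This has a positive limit, by Jensen's inequality. With Fact 2, it follows that $\kappa<\kappa^{\rm cl}$.

*Regime B.* Write $Y=S^{1/2}\Gamma$. For $F\in\{S,I-S\}$, put
$$W_F=q^{-1/2}\big(\Gamma^\top F\Gamma-({\rm tr}F/T)I\big),\qquad W=W_S=q^{-1/2}(G-qI).$$
By Fact 2, the operator norms of these matrices have bounded moments. Integration by parts gives
$$E\,\overline{\rm tr}(W_FW^r)=\frac1{qT^2}\sum_{l=0}^{r-1}E\big\{{\rm tr}(\Gamma^\top SF\Gamma W^l)\,{\rm tr}W^{r-1-l}+{\rm tr}(\Gamma^\top SF\Gamma W^{r-1})\big\}.$$
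By Fact 2 again, this equals
$$\overline{\rm tr}(SF)\sum_{l=0}^{r-1}E\{\overline{\rm tr}W^l\;\overline{\rm tr}W^{r-1-l}\}+o(1).$$
The variances of these normalized traces tend to zero by the Poincaré inequality.

For $F=S$, we obtain the moment recursion of the semicircle law $\sigma$ of variance $1+\theta$. Since $G/q\to I$ in operator norm, this proves the claims about $a=\sqrt q\,YW$. For $F=I-S$, we obtain
$$\overline{\rm tr}(W_{I-S}W^r)\to-\frac\theta{1+\theta}\int x^{r+1}d\sigma\quad\text{in }L^1.$$

Let $h(x)=\sqrt q\,(f(q+\sqrt qx)-1)$, which is monotone. Then
$$\phi-Y=q^{-1/2}Yh(W),\qquad(G/q)\,h(W)=E\{W_{I-S}\mid Y\}.$$
Thus $\|h(W)\|_{\rm op}=O_P(1)$, and we may truncate $h$ outside the spectrum of $W$. Now $(*)$ gives $\overline{\rm tr}\,h(W)^2\to\theta^2/(1+\theta)$, and the case $r=0$ gives $\overline{\rm tr}\,h(W)\to0$. These prove the claims on the norm, flatness and cosine of $\phi-Y$.

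Finally, on the event $G\succeq qI/2$ we have $\|\phi-Y\|^2\le2\|E\{W_{I-S}\mid Y\}\|^2$, whose mean is $O(T)$. The complementary event contributes $o(1)$, by Fact 2 and $\|D\|_{\rm op}\le L$. ∎

## APPENDIX E
## ANALYSIS OF THE INITIAL EIGENVALUE PROBLEM

We prove Lemma 5. Put $S=\bigoplus_iS_i$ and $\mathcal L_1=\mathcal T_1+{\rm Id}$. By Lemma 1(1) and Fact 4, all entries of $R-I$ are $\prec T^{-1/2}$, uniformly.

*Part 1.* Condition on $S$. The mean of $\mathcal L_1$ is $\mathcal L_S(W)={\rm bd}\{SWS\}$. The operator $\mathcal L_1$ is the average, over subsets $\mathcal I$ of $\lfloor T/2\rfloor$ samples, of the operators with quadratic form
$$\frac1{|\mathcal I^c|}\sum_{t\notin\mathcal I}(Ws(t))^\top R_{\mathcal I}\,(Ws(t)),$$
where $R_{\mathcal I}$ is the sample covariance on $\mathcal I$.

Given $R_{\mathcal I}$, the summands are independent and positive semidefinite. Their norms are at most $CT^{-1}\|R_{\mathcal I}\|_{\rm op}\max_k\|s^{[k]}(t)\|^2$. Since $E\|R_{\mathcal I}\|_{\rm op}=O(K/T)$, Fact 3 applies with a parameter $b$ of mean $O(\eta^2\log K)$.

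The conditional mean has quadratic form $|\mathcal I|^{-1}\sum_{t\in\mathcal I}(Ws(t))^\top S(Ws(t))$. Fact 3 applies to it with $b=O(T^{-1}\log K)$ and $m\le L^2$. Combining the two bounds by the Cauchy–Schwarz and Jensen inequalities gives
$$E\|\mathcal L_1-\mathcal L_S\|_{\rm op}\le C\eta\log K.$$

By Lemma 1(2), $\mathcal L_S$ is within $O_\prec(K^{-1/4})$ of its Haar mean. That mean acts as the identity on the blocks $W_{ij}$ with $i\ne j$. For a diagonal block, the law of $S_i-I$ is isotropic on traceless symmetric matrices, so
$$E\{S_iW_{ii}S_i\}=W_{ii}+\frac{n_i\vartheta_i}{(n_i+2)(n_i-1)}\Big(({\rm tr}W_{ii})I+\big(1-\tfrac2{n_i}\big)W_{ii}\Big).$$
Hence $E\mathcal L_S={\rm Id}+\mathcal T_0+O(1/K)$ in operator norm.

*Part 2.* The coefficient of $\mathcal L_1$ that links the entries $(x,y)$ and $(x',y')$ is $R_{xx'}R_{yy'}+O_\prec(1/T)$, uniformly. The coefficients of $\mathcal T_1$ are therefore $\prec1/T$ between different datasets and $\prec T^{-1/2}$ within a dataset. The Cauchy–Schwarz inequality gives the claim.

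*Part 3.* Given $S$, each entry of $\mathcal L_1(\Pi_i)$ is a U-statistic with kernel $(s_i(t)^\top s_i(t'))\,[s(t)]_x[s(t')]_y$. This kernel has second moment $O(K)$, and its conditional means given one sample have second moment $O(1)$. The variance is thus $O(K/T^2+1/T)=O(\eta^2)$.

By Lemma 1(1), the conditional mean ${\rm bd}\{S\Pi_iS\}$ is within $O_\prec(K^{-1/2})$ of $(1+\vartheta_i)\Pi_i$ in operator norm. Fact 4 and a union bound give $\|\Upsilon_i\|_{\rm op}\prec\eta$.

For $j\ne i$, we have $(\Upsilon_i)_{ij}=\frac T{T-1}{\rm bd}\{Y_iG_i^\circ Y_j^\top\}$, where $G_i^\circ$ is $G_i$ with its diagonal removed. The difference between $G_i^\circ$ and $G_i-\frac{n_i}TI$ is diagonal, with entries $\prec\eta$. Given $Y_i$ and $S_j$, it contributes Gaussian entries of standard deviation $\prec\eta T^{-1/2}$. A union bound completes the proof. ∎

## REFERENCES

[1] D. Lahat and C. Jutten, "Joint independent subspace analysis using second-order statistics," preprint hal-01132297v1, 2015.

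[2] J.-F. Cardoso, "Multidimensional independent component analysis," in *Proc. ICASSP*, 1998.

[3] T. Kim, T. Eltoft, and T.-W. Lee, "Independent vector analysis: An extension of ICA to multivariate components," in *Proc. ICA*, LNCS 3889, 2006.

[4] M. Anderson, T. Adalı, and X.-L. Li, "Joint blind source separation with multivariate Gaussian model: Algorithms and performance analysis," *IEEE Trans. Signal Process.*, vol. 60, 2012.

[5] M. Anderson, G.-S. Fu, R. Phlypo, and T. Adalı, "Independent vector analysis: Identification conditions and performance bounds," *IEEE Trans. Signal Process.*, vol. 62, 2014.

[6] A. Weiss *et al.*, "Performance analysis of the Gaussian quasi-maximum likelihood approach for independent vector analysis," arXiv:2008.13189.

[7] Y. Bi *et al.*, "From quadratic to linear sample complexity in multi-environment independent component analysis," arXiv:2611.06228.

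[8] Y. Yang and C. Ma, "Estimating shared subspace with AJIVE: The power and limitation of multiple data matrices," arXiv:2501.09336.

[9] C. Cosserat, B. Gabrielson, E. Chouzenoux, J.-C. Pesquet, and T. Adalı, "An effective iterative solution for independent vector analysis with convergence guarantees," arXiv:2411.12314.

[10] P. Tichavský, Z. Koldovský, and E. Oja, "Performance analysis of the FastICA algorithm and Cramér-Rao bounds for linear independent component analysis," *IEEE Trans. Signal Process.*, vol. 54, 2006.

[11] D. Voiculescu, "The analogues of entropy and of Fisher's information measure in free probability theory, I," *Commun. Math. Phys.*, vol. 155, 1993.

[12] F. Benaych-Georges, "Rectangular random matrices, entropy, and Fisher's information," *J. Operator Theory*, vol. 62, 2009.

[13] D.-T. Pham and P. Garat, "Blind separation of mixture of independent sources through a quasi-maximum likelihood approach," *IEEE Trans. Signal Process.*, vol. 45, 1997.

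[14] O. Ledoit and S. Péché, "Eigenvectors of some large sample covariance matrix ensembles," *Probab. Theory Relat. Fields*, vol. 151, 2011.

[15] T. Maehara and K. Murota, "Algorithm for error-controlled simultaneous block-diagonalization of matrices," *SIAM J. Matrix Anal. Appl.*, vol. 32, 2011.

[16] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér-Rao bound," *Bernoulli*, vol. 1, 1995.

[17] R. R. Nadakuditi and H. Wu, "Free component analysis: Theory, algorithms and applications," *Found. Comput. Math.*, vol. 23, 2023.

[18] J. W. Silverstein, "Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices," *J. Multivariate Anal.*, vol. 55, 1995.

[19] J. W. Silverstein and S.-I. Choi, "Analysis of the limiting spectral distribution of large dimensional random matrices," *J. Multivariate Anal.*, vol. 54, 1995.

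[20] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*. Cambridge Univ. Press, 2019.

[21] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[22] M. Rudelson, "Random vectors in the isotropic position," *J. Funct. Anal.*, vol. 164, 1999.

[23] S. Janson, *Gaussian Hilbert Spaces*. Cambridge Univ. Press, 1997.

[24] Y. Yu, T. Wang, and R. J. Samworth, "A useful variant of the Davis–Kahan theorem for statisticians," *Biometrika*, vol. 102, 2015.
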